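# Nearly Minimax Optimal Black-Box Variational Inference with Linearly Structured Variational Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box variational inference (BBVI) is made scalable by imposing structure on the scale matrix. The cost of a given structure, however, has only been bounded from above, and only for particular algorithms. We determine this cost for every Gaussian family whose triangular scale matrices range over a linear space containing the diagonal matrices. Each such space has an *effective number of parameters* $p^*$, the value of an explicit semidefinite program. For well-conditioned log-concave targets whose optimal approximation has bounded scale, and polynomial budgets $T$, the minimax squared error after $T$ gradient evaluations is $p^*/T$ up to logarithmic factors. Proximal SGD attains this rate with one coupled pair of draws per iteration. The lower bound holds for all adaptive algorithms with exact gradients. Algorithms that use independent draws near the optimum instead pay for the actual number of parameters. For a hierarchical family with $N$ local blocks of dimension $d_y$ and a global block of dimension $d_z$, we obtain $p^*\asymp Nd_y^2+d_z^2$. The $Nd_yd_z$ global-local correlations therefore cost only a constant factor in gradient evaluations.

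## 1. Introduction

Black-box variational inference (BBVI; Ranganath et al., 2014; Titsias & Lázaro-Gredilla, 2014) fits an approximation to a posterior from pointwise evaluations of the log-density and its gradient. The main decision left to the user is the variational family. Mean-field families are cheap but discard correlations, while full-rank families keep them and converge slowly.

Ko et al. (2024) analyzed the structured families that lie between these extremes. For finite-sum likelihoods, they bounded the complexity of BBVI through an effective dimensionality $d^*$, the largest number of noise coordinates entering one term of the sum. For a hierarchical model with local variables of dimension $d_y$ and global variables of dimension $d_z$, a bordered block-diagonal scale gives $d^*=d_y+d_z$. They argued that complexity is governed by structure, and not by the number of parameters.

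Their bound concerns one gradient estimator, has no matching lower bound, and gives $d^*=d$ when the target does not factorize. The underlying question therefore remains: *given a structure, how many gradient evaluations does it take to fit it?* We answer this for all linear structures, including arbitrary sparsity patterns and tied off-diagonal entries.

1. **General Characterization:** Theorem 1 identifies the minimax error as $p^*/T$ up to logarithmic factors, where $p^*$ depends only on the structure.
2. **Matching Algorithm:** Theorems 2 and 3 attain this rate with an unbiased estimator that uses two coupled draws. The target need not factorize.
3. **Lower Bounds:** Theorem 4 applies to every adaptive algorithm. Theorem 5 shows that independent draws near the optimum incur error of order at least $p/T$, where $p$ is the number of scale parameters.
4. **Hierarchical Families:** Corollary 1 bounds $p^*$ for hierarchies, where it can be polynomially smaller than $p$.

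## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For tuples of matrices, $\langle A,B\rangle=\sum_k\langle A_k,B_k\rangle$. The total variance of a random vector is denoted $\operatorname{tr}\mathbb V$, and $\hat x=x/\|x\|$ for a nonzero point $x$. The symbol $\asymp$ hides absolute constants.

### 2.1 Variational Inference

The posterior is $\pi\propto e^{-\ell}$ on $\mathbb R^d$.

**Assumption 1.** The function $\ell$ is $\mu$-strongly convex and $\nabla\ell$ is $L$-Lipschitz. We write $\kappa=L/\mu$.

For $\lambda=(m,C)$ with $C$ lower triangular, let $q_\lambda=\mathcal N(m,CC^\top)$ and $\|\lambda\|^2=\|m\|^2+\|C\|_F^2$. Up to a constant, the negative evidence lower bound is $F=f+h$, where
$$f(\lambda)=\mathbb E_{u\sim\mathcal N(0,I)}\,\ell(m+Cu),\qquad h(\lambda)=-\sum_i\log C_{ii}.$$

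### 2.2 Variational Family

**Definition 1 (Structure).** A *structure* is a linear space $\mathcal V$ of lower triangular $d\times d$ matrices that contains all diagonal matrices. Its variational family consists of all $q_\lambda$ with $m\in\mathbb R^d$, $C\in\mathcal V$ and $C_{ii}>0$. A structure spanned by matrices $e_ie_j^\top$ is a *sparsity pattern*.

Let $p=\dim\mathcal V$, let $A=(A_1,\dots,A_p)$ be an orthonormal basis, and let $P_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$.

The energy $f$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d\times\mathcal V$ (Domke, 2020). Thus $F$ has a unique minimizer $\lambda^*=(m^*,C^*)$ in the family. Put $\bar H=\mathbb E_{q_\lambda}\nabla^2\ell$, the Hessian being defined almost everywhere. Gaussian integration by parts and stationarity give
$$\nabla_Cf(\lambda)=P_{\mathcal V}(\bar HC),\qquad \nabla f(\lambda^*)=\big(0,\operatorname{diag}(1/C^*_{ii})\big).\tag{1}$$

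### 2.3 Stochastic Proximal Gradient Descent

Given an unbiased estimator $g$ of $\nabla f$, proximal SGD iterates
$$\lambda_{t+1}=\operatorname{prox}_{\gamma_th}\big(\lambda_t-\gamma_tg(\lambda_t)\big).$$
The proximal map replaces each diagonal entry $x$ of the scale by $(x+\sqrt{x^2+4\gamma_t})/2$ (Domke, 2020). It therefore preserves $\mathcal V$. We write $\Delta_0=\|\lambda_0-\lambda^*\|$.

### 2.4 Query Model

A query at $z$ returns $\ell(z)$ and $\nabla\ell(z)$ exactly. Let $\mathcal F(\kappa,\beta)$ be the class of targets that satisfy Assumption 1, are minimized at the origin, and have $\mu\|C^*\|^2\le\beta$. The posterior covariance is at most $I/\mu$, so $\beta$ limits the overdispersion of the optimal approximation. The minimax error is
$$\mathcal R(T)=\inf_{\text{algorithms}}\ \sup_{\ell\in\mathcal F(\kappa,\beta)}\ \mu\,\mathbb E\|\lambda_{\rm out}-\lambda^*\|^2 .$$
The infimum is over randomized adaptive algorithms that make at most $T$ queries. By rescaling $z$, this quantity does not depend on $\mu$.

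## 3. Theoretical Analysis

All proofs are in Appendix A.

### 3.1 The Effective Number of Parameters

By (1), BBVI must estimate linear measurements of $\bar HC$. A difference of two gradients supplies a noisy product of $\bar H$ with one vector. Since $\bar H$ is symmetric, that product can probe both columns and rows of $\bar HC$. The following program divides the measurements between the two sides and chooses how strongly to probe each direction.

**Definition 2 (Effective Number of Parameters).** A *design* consists of $d\times d$ matrices $\Gamma,\Theta\succeq0$ and $R_k,S_k$ such that
$$A_k=R_k\Gamma^{1/2}+\Theta^{1/2}S_k\quad(k\le p),\qquad \sum_kR_kR_k^\top\preceq I,\qquad \sum_kS_k^\top S_k\preceq I.$$
Its *cost* is $\operatorname{tr}\Gamma+\operatorname{tr}\Theta$. The minimum cost is denoted $p^*$.

The minimum is attained by compactness and does not depend on the basis. A tuple $(X_k)$ has the form $(R_k\Gamma^{1/2})$ with $\sum_k R_kR_k^\top\preceq I$ exactly when
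$$[X_1\cdots X_p]^\top[X_1\cdots X_p]\preceq I_p\otimes\Gamma .$$
By a Schur complement, this is a linear matrix inequality. The other summand is treated in the same way, so $p^*$ is the value of a semidefinite program.

**Theorem 1 (Minimax Error).** *There is an absolute constant $K$, and for each integer $a\ge3$ there are $c_a,d_a>0$, with the following property. For every structure in dimension $d\ge d_a$, all $\kappa\ge2$ and $\beta\ge1$, and all $T$ with $K\kappa^2p^*\log d\le T\le d^a$,*
$$\frac{c_a}{\log^7d}\cdot\frac{p^*}{T}\ \le\ \mathcal R(T)\ \le\ K\kappa^2\beta\cdot\frac{p^*}{T}.$$

### 3.2 Complexity of BBVI with Coupled Draws

**Definition 3 (Coupled Estimator).** Given a design and $\lambda=(m,C)$, form the $d\times2d$ matrices
$$W=\big[\,C\Gamma^{1/2},\ \|C\|\,\Theta^{1/2}\,\big],\qquad U_k=\big[\,R_k,\ CS_k^\top/\|C\|\,\big],$$
and set $\eta=1/\|C^{-1}W\|$. Independently draw $\omega\sim\mathcal N(0,I_{2d})$ and $z\sim\mathcal N(m,CC^\top-\eta^2WW^\top)$. Let
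$$z_\pm=z\pm\eta W\omega,\qquad v=\frac{\nabla\ell(z_+)-\nabla\ell(z_-)}{2\eta}.$$
The estimator $g=(g_m,g_C)$ is
$$g_m=\frac{\nabla\ell(z_+)+\nabla\ell(z_-)}2,\qquad g_C=\sum_k(v^\top U_k\omega)\,A_k .$$

Both $z_+$ and $z_-$ have law $q_\lambda$. The design determines how they are coupled.

**Theorem 2 (Gradient Variance).** *Under Assumption 1, $\mathbb Eg(\lambda)=\nabla f(\lambda)$ and*
$$\operatorname{tr}\mathbb V g(\lambda)\le8L\operatorname{tr}(W^\top\bar HW)+3L\operatorname{tr}(C^\top\bar HC).$$
*For an optimal design, this is at most $14L^2\|C\|^2p^*$.*

**Column Weights.** Sparsity patterns admit simple designs. Call weights $w_1,\dots,w_d>0$ *admissible* if
$$\sum_{j:\ e_ie_j^\top\in\mathcal V}\frac1{w_j}\le1\quad\text{for every row }i.$$
Then $\Gamma=\operatorname{diag}(w)$, $R_k=A_k\Gamma^{-1/2}$ and $\Theta=S_k=0$ form a design. Let $w_{\max}=\max_jw_j$ and draw independent $u,\zeta\sim\mathcal N(0,I_d)$. The estimator has $\eta=w_{\max}^{-1/2}$ and $z_\pm=m+Cu^\pm$, with
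$$u_j^\pm=\sqrt{1-w_j/w_{\max}}\;u_j\pm\sqrt{w_j/w_{\max}}\;\zeta_j,\qquad [g_C]_{ij}=v_i\zeta_j/\sqrt{w_j}$$
on the allowed entries. It costs two gradient evaluations and $O(p)$ arithmetic operations.

**Theorem 3 (Complexity).** *Let Assumption 1 hold, and put $\mathcal L_\epsilon=\log(2+\mu\Delta_0^2/\epsilon)$. With suitable stepsizes, proximal SGD with the coupled estimator achieves $\mu\,\mathbb E\|\lambda_T-\lambda^*\|^2\le\epsilon$ within the following numbers of iterations.*

*(a) For any structure, using an optimal design, and with $\beta=\mu\|C^*\|^2$,*
$$T=O\big(\kappa^2\beta\,p^*/\epsilon+\kappa^2p^*\mathcal L_\epsilon\big).$$

*(b) For any sparsity pattern, using admissible weights,*
$$T=O\Big(\kappa\sum_jw_j/\epsilon+\kappa^3w_{\max}\mathcal L_\epsilon\Big).$$

Part (b) has no dependence on $\beta$, and its $1/\epsilon$ term is linear in $\kappa$.

### 3.3 Fundamental Limits of a Structure

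The lower bound starts from an approximate dual description of $p^*$.

**Definition 4 (Balanced Tuples).** For $1\le r\le d$, a tuple $B=(B_1,\dots,B_p)$ is *$r$-balanced* if both $\sum_kB_kB_k^\top$ and $\sum_kB_k^\top B_k$ have rank at most $r$ and norm at most $1/r$. Let $\rho$ be the maximum of $\langle A,B\rangle^2$ over all $r$ and all $r$-balanced $B$.

**Lemma 1 (Duality).** *With $J=\lfloor\log_2d\rfloor+1$,*
$$d\le\rho\le p\qquad\text{and}\qquad\rho/2\le p^*\le8J^4\rho .$$

For example, suppose a pattern contains $e$ entries that lie in $r$ rows and $r$ columns, with at most $k$ in any row or column. Dividing the corresponding basis matrices by $\sqrt{rk}$, and replacing the others by zero, gives a balanced tuple. Hence
$$\rho\ge e^2/(rk).\tag{2}$$

**Theorem 4 (All Algorithms).** *Fix an integer $a\ge3$, and let $\kappa\ge2$, $\beta\ge1$ and $d\ge d_a$. For every structure and $p^*\le T\le d^a$,*
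$$\mathcal R(T)\ge\frac{c_a\,p^*}{T\log^7d}.$$

Gaussian targets cannot prove this, because $d+1$ exact gradients identify them. The proof hides a quadratic perturbation behind a random homogeneous function. That function masks the perturbation at all the queried points, yet barely moves the variational optimum.

We next show why the coupling matters. Say that an algorithm uses *$b$-local independent draws* if, conditionally on the past, each query is a fresh draw from some $\mathcal N(m_t,\Sigma_t)$ with
$$\mu\|m_t\|^2\le b,\qquad b^{-1}I\preceq\mu\Sigma_t\preceq bI.$$
This covers the reparameterization, score-function and sticking-the-landing estimators, with any optimizer and batch size, when the iterates are confined to this region. For $b\ge3$, the region contains the optima of our hard instances.

**Theorem 5 (Independent Draws).** *Fix an integer $a\ge3$ and $b\ge3$. There are $c,K,d_0>0$, depending only on $a$ and $b$, with the following property. For every structure with $d\ge d_0$ and $Kp\log d\le T\le d^a$, every algorithm using $T$ $b$-local independent draws satisfies*
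$$\sup_{\ell\in\mathcal F(2,1)}\mu\,\mathbb E\|\lambda_{\rm out}-\lambda^*\|^2\ge c\,p/T.$$

**Remark 1 (Does the number of parameters matter?).** The answer depends on how the target is sampled. Local independent draws pay for all $p$ parameters, whatever their arrangement. Coupled draws pay only for $p^*$. Since $F(\lambda)-F(\lambda^*)\ge\frac\mu2\|\lambda-\lambda^*\|^2$, both lower bounds also apply to the excess KL divergence.

### 3.4 Hierarchical Structured Families

Partition the coordinates into blocks that form a rooted forest, listing ancestors first. The *hierarchical pattern* allows $C_{ij}\ne0$ when $j\le i$ and $j$ belongs to the block of $i$ or to one of its ancestors.

**Corollary 1.** *Suppose level $l$ of the forest has $n_l$ blocks of size $s_l$, and let $Z=\sum_ls_l\sqrt{n_l}$. Then*
$$\tfrac18\max_l n_ls_l^2\le p^*\le Z^2.$$
*For every target satisfying Assumption 1, accuracy $\epsilon$ is reached in $O(\kappa Z^2/\epsilon+\kappa^3Z\mathcal L_\epsilon)$ iterations.*

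The table gives orders of magnitude. The banded case follows from (2) and the weights $w_j=k$, and the others from Corollary 1.

| Structure | $p$ | $p^*$ |
|---|---|---|
| Mean-field | $d$ | $d$ |
| Band of $k$ diagonals | $dk$ | $dk$ |
| Full-rank | $d^2$ | $d^2$ |
| Bordered block-diagonal | $Nd_y^2+Nd_yd_z+d_z^2$ | $Nd_y^2+d_z^2$ |
| Recursive bisection of a chain of $N$ blocks | $Nd_y^2\log N$ | $Nd_y^2$ |
| Nested dissection of a square grid (George, 1973) | $d^{3/2}$ | at most $d\log^2d$ |

**Remark 2 (The cost of the border).** The family analyzed by Ko et al. (2024) has the same $p^*$, up to a constant, as the family that drops all global-local correlations. If $d_y=O(1)$ and $d_z=O(\sqrt N)$, then $p^*$ is of mean-field order. Their largest item response model has $N=33{,}475$, $d_y=1$ and $d_z=193$. There $p\approx193\,d$, while $p^*<4.2\,d$.

**Remark 3 (Scaling with the dataset).** Suppose $\ell=\sum_{n\le N}\ell_n(z,y_n)$, and each term has curvature in $[\mu_0,L_0]$ in its own variables. Rescaling $z$ by $\sqrt N$ preserves the pattern and gives $\kappa\le L_0/\mu_0$. The weights $2d_z$ on global coordinates and $2d_y$ on local coordinates are admissible. They give
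$$O\big(\kappa(Nd_y^2+d_z^2)/\epsilon+\kappa^3(d_y+d_z)\mathcal L_\epsilon\big)$$
iterations. Under this componentwise assumption, the total number of datapoint queries has the order $N^2$ conjectured by Ko et al.

## 4. Discussions

**Conclusions.** One computable number describes the query complexity of a linearly structured Gaussian family. A solution of its defining program gives a gradient estimator, and a dual solution gives hard targets. Structures with the same number of parameters can differ polynomially in cost, and local independent draws cannot exploit the difference.

**Related Works.** Our starting point is Ko et al. (2024), who build on Domke (2019; 2020), Domke et al. (2023) and Kim et al. (2023). For mean-field families, Kim et al. (2025) reduced the explicit dimension factor to a logarithm. For full-rank families, Kim et al. (2026) obtained a leading term of $O(d\kappa/\epsilon)$ iterations using full Hessians. Theorem 3(b) matches the corresponding count of $d^2\kappa/\epsilon$ Hessian-vector products using gradients alone. Park et al. (2026) proved a $\kappa^{1-o(1)}$ query lower bound for full-rank families in dimension $\Theta(\log^2\kappa)$. Our lower bounds fix $\kappa$ and address the dependence on structure, dimension and accuracy.

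Antithetic sampling (Hammersley & Morton, 1956) has been used in variational inference by Knollmüller & Enßlin (2019), and Hessian-vector products by Miller et al. (2017). Probing a sparse derivative matrix from both sides is classical (Coleman & Verma, 1998). The row and column splitting in Definition 2 is modeled on the noncommutative Khintchine inequality (Lust-Piquard & Pisier, 1991).

The closest characterizations concern approximating one fixed matrix from exact products. Amsel et al. (2025) give a $\tilde O(\sqrt p)$ bound for linear families. Musco & Ramesh (2026) show that degeneracy governs sparsity patterns. In BBVI the matrix is an average of varying Hessians, and the answer is different. A band and a border of width $k$ both have degeneracy of order $k$, but their values of $p^*$ have orders $dk$ and $d+k^2$.

Our masking function is a homogenized spherical spin glass Hamiltonian (Crisanti & Sommers, 1992). Hiding a signal in Gaussian noise under adaptive queries follows Simchowitz et al. (2018). The final step is a Gaussian form of the van Trees inequality (Gill & Levit, 1995).

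**Limitations of the Current Theory.** Theorem 1 does not determine the logarithmic factors or the dependence on $\kappa$ and $\beta$. The hard targets need not factorize, so a known factorization may allow faster algorithms. General designs require a semidefinite program and dense linear algebra, although column weights avoid both. Non-Gaussian families and nonlinear constraints on the scale are not covered. We report no experiments.

## References

- Amsel, N., Avi, P., Chen, T., Duman Keles, F., Hegde, C., Musco, C., Musco, C., and Persson, D. Query efficient structured matrix learning. arXiv:2507.19290, 2025.
- Coleman, T. F. and Verma, A. The efficient computation of sparse Jacobian matrices using automatic differentiation. *SIAM J. Sci. Comput.*, 1998.
- Crisanti, A. and Sommers, H.-J. The spherical $p$-spin interaction spin glass model: the statics. *Z. Phys. B*, 1992.
- Domke, J. Provable gradient variance guarantees for black-box variational inference. *NeurIPS*, 2019.
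- Domke, J. Provable smoothness guarantees for black-box variational inference. *ICML*, 2020.
- Domke, J., Gower, R., and Garrigos, G. Provable convergence guarantees for black-box variational inference. *NeurIPS*, 2023.
- George, A. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 1973.
- Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- Hammersley, J. M. and Morton, K. W. A new Monte Carlo technique: antithetic variates. *Proc. Cambridge Philos. Soc.*, 1956.
- Kim, K., Oh, J., Wu, K., Ma, Y.-A., and Gardner, J. R. On the convergence of black-box variational inference. *NeurIPS*, 2023.
- Kim, K., Ma, Y.-A., Campbell, T., and Gardner, J. R. Nearly dimension-independent convergence of mean-field black-box variational inference. *NeurIPS*, 2025.
- Kim, K., Fu, Q., Ma, Y.-A., Gardner, J. R., and Campbell, T. Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. *ICML*, 2026.
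- Knollmüller, J. and Enßlin, T. A. Metric Gaussian variational inference. arXiv:1901.11033, 2019.
- Ko, J., Kim, K., Kim, W. C., and Gardner, J. R. Provably scalable black-box variational inference with structured variational families. *ICML*, 2024.
- Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
- Lust-Piquard, F. and Pisier, G. Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 1991.
- Miller, A. C., Foti, N. J., D'Amour, A., and Adams, R. P. Reducing reparameterization gradient variance. *NeurIPS*, 2017.
- Musco, C. and Ramesh, I. Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179, 2026.
- Nualart, D. *The Malliavin Calculus and Related Topics*. Springer, 2nd edition, 2006.
- Park, J. R., Jang, U., and Chen, Y. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.
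- Ranganath, R., Gerrish, S., and Blei, D. Black box variational inference. *AISTATS*, 2014.
- Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- Stich, S. U. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
- Titsias, M. and Lázaro-Gredilla, M. Doubly stochastic variational Bayes for non-conjugate inference. *ICML*, 2014.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A. Proofs

### A.1 Auxiliary Lemmas

**Fact 1.** Let $\omega$ be a standard Gaussian vector and let $\phi$ be a Lipschitz map. The Gaussian Poincaré inequality states that $\operatorname{tr}\mathbb V\phi(\omega)\le\mathbb E\|\nabla\phi\|_F^2$. If $\phi(\omega)$ and $\omega$ have the same dimension, then $\langle\phi,\omega\rangle-\operatorname{div}\phi$ has mean zero and second moment at most $\mathbb E\|\phi\|^2+\mathbb E\|\nabla\phi\|_F^2$ (Nualart, 2006, Proposition 1.3.1).

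**Fact 2 (Tropp, 2012, Theorem 4.1).** Let $E_k$ be symmetric $d\times d$ matrices, let $\xi_k$ be independent standard Gaussians, and put $V=\|\sum_kE_k^2\|$. Then
$$\mathbb P\Big(\Big\|\sum_k\xi_kE_k\Big\|\ge t\Big)\le2d\,e^{-t^2/(2V)}.$$
Consequently, the $2j$-th moment of this norm is $O((V\log d)^j)$ for fixed $j$ and $d\ge2$.

**Lemma 2 (Stability).** *Let $\lambda_i$ minimize $f_i+h$ over the family, for $i=1,2$. If $f_1$ is $\mu$-strongly convex, then $\mu\|\lambda_1-\lambda_2\|\le\|\nabla f_1(\lambda_2)-\nabla f_2(\lambda_2)\|$.*

*Proof.* The gradient of the $\mu$-strongly convex function $f_1+h$ vanishes at $\lambda_1$. At $\lambda_2$ it equals $\nabla f_1(\lambda_2)-\nabla f_2(\lambda_2)$. ∎

**Lemma 3 (Random Directions).** *Let $x$ be Gaussian in $\mathbb R^s$, with $\|\mathbb Ex\|^2\le b$ and covariance between $b^{-1}I$ and $bI$. For every unit vector $e$, we have $\mathbb E\langle\hat x,e\rangle^{2j}\le Ks^{-j}$, where $K$ depends only on $j$ and $b$.*

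*Proof.* The moments of $\langle x,e\rangle$ are bounded in terms of $j$ and $b$. The chi-squared lower tail gives $\|x\|\ge c\sqrt s$ outside an event of probability at most $Ke^{-cs}$. On that event, use $|\langle\hat x,e\rangle|\le1$. ∎

### A.2 Convergence of Stochastic Proximal Gradient Descent

We use the standard two-stage schedule (see Stich, 2019).

**Lemma 4.** *Suppose $g$ is unbiased and $\operatorname{tr}\mathbb Vg(\lambda)\le\sigma_0^2+\sigma_1^2\|\lambda-\lambda^*\|^2$. Let $t_0=(L^2+\sigma_1^2)/\mu^2$. For each $t\ge1$, there are stepsizes such that*
$$\mu\,\mathbb E\|\lambda_{2t}-\lambda^*\|^2\le\mu\Delta_0^2e^{-t/t_0}+\frac{4\sigma_0^2}{\mu t}.$$

*Proof.* Put $r_j=\mu\,\mathbb E\|\lambda_j-\lambda^*\|^2$. The proximal map is nonexpansive, and $\lambda^*=\operatorname{prox}_{\gamma h}(\lambda^*-\gamma\nabla f(\lambda^*))$. Thus, for $\gamma\le1/(\mu t_0)$,
$$r_{j+1}\le\big(1-2\gamma\mu+\gamma^2(L^2+\sigma_1^2)\big)r_j+\mu\gamma^2\sigma_0^2\le(1-\gamma\mu)r_j+\mu\gamma^2\sigma_0^2.$$
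Taking $t$ steps with $\gamma=1/(\mu t_0)$ gives $r_t\le r_0e^{-t/t_0}+\sigma_0^2/(\mu t_0)$.

At step $t+j$, take $\gamma=2/(\mu x)$ with $x=j+2t_0$. Since $(x-1)/x^2\le1/(x+1)$, induction gives
$$r_{t+j}\le r_0e^{-t/t_0}+\frac{4\sigma_0^2}{\mu(j+2t_0)}.\qquad∎$$

### A.3 Duality (Lemma 1)

An $r$-balanced tuple remains $r$-balanced under each of the following operations: transposing every matrix, multiplying on either side by a fixed contraction, mixing the index $k$ orthogonally, and replacing some matrices by zero. In particular, $\rho$ does not depend on the basis.

**Elementary Bounds.** The tuple $B_k=\operatorname{diag}(A_k)/\sqrt d$ is $d$-balanced, because $\mathcal V$ contains the diagonal matrices. It gives $\rho\ge d$.

Now let $B$ be any $r$-balanced tuple. Let $P$ and $Q$ project onto the ranges of $\sum_kB_kB_k^\top$ and $\sum_kB_k^\top B_k$. Then $B_k=PB_kQ$ and $\sum_k\|B_k\|_F^2\le1$. The Cauchy–Schwarz and Bessel inequalities give
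$$\langle A,B\rangle^2\le\sum_k\|PA_kQ\|_F^2\le\min(p,r^2).\tag{3}$$
For any design,
$$\Big|\sum_k\langle R_k\Gamma^{1/2},B_k\rangle\Big|=\Big|\sum_k\langle PR_k,B_k\Gamma^{1/2}\rangle\Big|\le\sqrt r\,\sqrt{\operatorname{tr}\Gamma/r}.$$
The other summand of $A_k$ similarly contributes at most $\sqrt{\operatorname{tr}\Theta}$. Hence $\rho\le2p^*$.

**A Dual Certificate.** The tuples that admit a design of cost at most one form a compact convex neighborhood of zero. Cost scales quadratically, so $A/\sqrt{p^*}$ lies on its boundary. A supporting hyperplane gives a tuple $B$ with $\langle A,B\rangle=\sqrt{p^*}$ whose pairing with every member of this set is at most one.

Take $S_k=0$ and maximize this pairing over $(R_k)$. Duality between the operator and nuclear norms gives
$$\operatorname{tr}M_\Gamma^{1/2}\le1,\qquad M_\Gamma=\sum_kB_k\Gamma B_k^\top,$$
for every $\Gamma\succeq0$ of trace at most one. Choosing $X=(M_\Gamma^{1/2}+\varepsilon I)/(1+\varepsilon d)$ and letting $\varepsilon\downarrow0$ shows that
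$$\sup_\Gamma\ \inf_{X\succ0,\ \operatorname{tr}X\le1}\operatorname{tr}(X^{-1}M_\Gamma)\le1.$$
The objective is continuous, linear in $\Gamma$ and convex in $X$. Both domains are convex, and that of $\Gamma$ is compact. Sion's minimax theorem therefore exchanges the supremum and infimum.

Applying the same argument to the transposed tuple, we obtain $X,Y\succ0$ of trace at most one with
$$\sum_kB_k^\top X^{-1}B_k\preceq2I,\qquad\sum_kB_kY^{-1}B_k^\top\preceq2I.$$

**Splitting into Balanced Tuples.** Order the eigenvalues of $X$ decreasingly. For $0\le i<J$, let $P_i$ project onto the eigenvectors with indices in $[2^i,2^{i+1})$. Define $Q_j$ from $Y$ in the same way. The trace bounds give $X^{-1}\succeq2^iP_i$ and $Y^{-1}\succeq2^jQ_j$.

Fix $i\le j$ and put $Z_k=P_iB_kQ_j$. Then
$$\sum_kZ_kZ_k^\top\preceq2^{1-j}P_i,\qquad\sum_kZ_k^\top Z_k\preceq2^{1-i}Q_j.$$
These two matrices have the same trace, which is at most $2^{1+i-j}$. Let $Q'$ project onto the top $2^i$ eigenvectors of the second. Its remaining eigenvalues are at most $2^{1-j}$.

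It follows that $(Z_kQ'/\sqrt2)$ is $2^i$-balanced and $(Z_k(I-Q')/\sqrt2)$ is $2^j$-balanced. Hence $\langle A,Z\rangle\le2\sqrt{2\rho}$. The case $i>j$ is symmetric. Summing over the $J^2$ pairs gives $\sqrt{p^*}\le2J^2\sqrt{2\rho}$. ∎

### A.4 Gradient Variance Bound (Theorem 2)

The choice of $\eta$ ensures $\eta^2WW^\top\preceq CC^\top$, so the estimator is well defined. Since $z_\pm\sim q_\lambda$, the matrix
$$H=\tfrac12\big(\nabla^2\ell(z_+)+\nabla^2\ell(z_-)\big)$$
exists almost surely. It is symmetric, with $H^2\preceq LH$ and $\mathbb EH=\bar H$.

Condition on $z$. The map $\omega\mapsto v$ is odd and Lipschitz, with Jacobian $HW$. Fact 1 gives
$$\mathbb E\|v\|^2\le\mathbb E\|HW\|_F^2\le L\operatorname{tr}(W^\top\bar HW).\tag{4}$$

Let $\phi_k=U_k^\top v$. By symmetry of $H$ and the design equation,
$$\operatorname{div}\phi_k=\operatorname{tr}(HWU_k^\top)=\langle HC,\,R_k\Gamma^{1/2}+\Theta^{1/2}S_k\rangle=\langle HC,A_k\rangle.$$
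Therefore $v^\top U_k\omega=\langle HC,A_k\rangle+\delta_k$, where $\delta_k=\langle\phi_k,\omega\rangle-\operatorname{div}\phi_k$ has mean zero. By (1), $g_C$ is unbiased.

The design constraints imply $\sum_kU_kU_k^\top\preceq2I$. By Fact 1 and (4),
$$\sum_k\mathbb E\delta_k^2\le\sum_k\mathbb E\big(\|U_k^\top v\|^2+\|U_k^\top HW\|_F^2\big)\le4L\operatorname{tr}(W^\top\bar HW).$$
Also $\mathbb E\sum_k\langle HC,A_k\rangle^2\le\mathbb E\|HC\|_F^2\le L\operatorname{tr}(C^\top\bar HC)$. Thus
$$\mathbb E\|g_C\|_F^2\le8L\operatorname{tr}(W^\top\bar HW)+2L\operatorname{tr}(C^\top\bar HC).$$

The vector $g_m$ averages two copies of $\nabla\ell(m+Cu)$. It is unbiased, and by Fact 1 its total variance is at most $L\operatorname{tr}(C^\top\bar HC)$. This proves the first bound.

For an optimal design, $\|W\|_F^2\le\|C\|^2p^*$. Lemma 1 gives $\|C\|_F^2\le d\|C\|^2\le2p^*\|C\|^2$. Using $\bar H\preceq LI$ yields the second bound. ∎

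### A.5 Complexity Bounds

**Proof of Theorem 3(a).** Theorem 2 gives
$$\operatorname{tr}\mathbb Vg\le28L^2p^*\big(\beta/\mu+\|\lambda-\lambda^*\|^2\big).$$
Apply Lemma 4. ∎

**Proof of Theorem 3(b).** Let $C_j$ and $G_j$ be the $j$-th columns of $C$ and $\nabla_Cf(\lambda)$. For a sparsity pattern, (1) gives $C_j^\top\bar HC_j=\langle C_j,G_j\rangle$. Admissibility implies $w_j\ge1$, so Theorem 2 yields
$$\operatorname{tr}\mathbb Vg\le11L\sum_jw_j\langle C_j,G_j\rangle.$$

At the optimum, $G_j^*=e_j/C_{jj}^*$. With $\bar H$ evaluated there, $C_j^{*\top}\bar HC_j^*=1$. It follows that $\|C_j^*\|\le\mu^{-1/2}$ and $\|G_j^*\|=e_j^\top\bar HC_j^*\le\sqrt L$.

Set $x_j=\sqrt L\|C_j-C_j^*\|$ and $y_j=\|G_j-G_j^*\|/\sqrt\mu$. Expanding around the optimum gives
$$\langle C_j,G_j\rangle\le(1+x_j)(1+y_j)\le2+x_j^2+y_j^2.$$
Smoothness of $f$ gives $\sum_j(x_j^2+y_j^2)\le2L\kappa\|\lambda-\lambda^*\|^2$. Apply Lemma 4 with $\sigma_0^2=22L\sum_jw_j$ and $\sigma_1^2=22L^2\kappa w_{\max}$. ∎

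**Upper Bound in Theorem 1.** If $\ell$ is minimized at zero, then $\nabla f(0)=0$. Strong convexity and (1) give
$$\mu\|\lambda^*\|^2\le\langle\nabla f(\lambda^*),\lambda^*\rangle=d.$$
The initialization $\lambda_0=(0,\mu^{-1/2}I)$ therefore has $\mu\Delta_0^2\le4d$.

Apply Lemma 4 with the constants from part (a) and $t=\lfloor T/4\rfloor$. Here $t_0=O(\kappa^2p^*)$, so the assumed range of $T$ ensures $t\ge2t_0\log(4d)$. The exponential term is then at most $e^{-t/(2t_0)}\le2t_0/t$. Both terms are $O(\kappa^2\beta p^*/T)$. ∎

**Proof of Corollary 1.** Give weight $Z/\sqrt{n_l}$ to each coordinate at level $l$. A row meets at most one block per level, so the weights are admissible. Their sum is $Z^2$ and their maximum is at most $Z$. This proves the upper bound on $p^*$ and, by Theorem 3(b), the iteration count.

For the lower bound, apply (2) to the diagonal blocks at level $l$, with $e\ge n_ls_l^2/2$, $r=n_ls_l$ and $k=s_l$. Then use $p^*\ge\rho/2$. ∎

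### A.6 Lower Bounds

Fix an integer $a\ge3$ and the even integer $n=12a+18$. In this section, $c,K>0$ may change from line to line. They depend only on $a$, and also on $b$ in the proof of Theorem 5. The dimension $d$ is sufficiently large in terms of the same quantities.

#### A.6.1 Random Targets

The construction takes the following inputs:

- a subspace $\mathcal U\subseteq\mathbb R^d$ of dimension $s\ge\sqrt d$;
- symmetric matrices $E_1,\dots,E_{p'}$ with range in $\mathcal U$, where $p'\le p$;
- positive weights $\nu_1,\dots,\nu_{p'}$ summing to one;
- numbers $M\ge d$ and $\theta\ge1$.

With sums over $k\le p'$, we require
$$\sum_k\langle A_k,E_k\rangle\ge\frac{\sqrt M}\theta,\qquad\Big|\sum_k\langle A_k,E_kZ\rangle\Big|\le2\sqrt M\,\|Z\|\ \text{ for all matrices }Z,\tag{5}$$
$$\Big\|\sum_kE_k^2/\nu_k\Big\|\le8d,\qquad\sum_k\|P_{\mathcal V}E_k\|_F^2/\nu_k\le4M.\tag{6}$$

Draw independent $y_k\sim\mathcal N(0,1/(T\nu_k))$, and put $\Delta=\sum_ky_kE_k$. Independently, let $G$ be a standard Gaussian tensor in $\mathcal U^{\otimes n}$. For $x\in\mathcal U$, define
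$$G(x)=\langle G,x^{\otimes n}\rangle,\qquad\varphi_G(x)=G(x)/\|x\|^{n-2},\qquad\varphi_G(0)=0.$$
Writing $z_{\mathcal U}$ for the projection of $z$ onto $\mathcal U$, the target is
$$\ell(z)=\tfrac12z^\top(I+\Delta)z+\psi(z),\qquad\psi(z)=\alpha s^{-1/2}\varphi_G(z_{\mathcal U}).$$
Here $\alpha>0$ is a small constant depending only on $a$.

Let $\mathcal B=\{C\in\mathcal V:\|C-I\|_F\le1/(10\theta)\}$. When $\|\Delta\|\le1/6$, let $(0,C^\circ)$ be the variational optimum for the quadratic part of $\ell$ alone.

**Lemma 5 (The Mask Barely Moves the Optimum).** *There is $K_0$, depending only on $a$, such that the following holds whenever $K_0M\theta^2\log d\le T\le d^a$. On an event $\mathcal E$ of probability at least $1-K(dT)^{-2}$:*

1. *$\|\Delta\|\le1/6$ and $C^\circ\in\mathcal B$;*
2. *$\|\lambda^*-(0,C^\circ)\|\le1/(10\sqrt T)$;*
3. *$\ell\in\mathcal F(2,1)$, with $\mu=2/3$.*

*Proof.* **The quadratic part.** By (6) and Fact 2,
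$$\mathbb P(\|\Delta\|>1/6)\le2d\,e^{-cT/d}.$$
A nonzero centered Gaussian vector $X$ satisfies $\mathbb E\exp(\|X\|^2/(4\mathbb E\|X\|^2))\le\sqrt2$, by diagonalization and Jensen's inequality. Since $\mathbb E\|P_{\mathcal V}\Delta\|_F^2\le4M/T$,
$$\mathbb P\big(\|P_{\mathcal V}\Delta\|_F>1/(20\theta)\big)\le\sqrt2\,e^{-cT/(M\theta^2)}.$$
For large $K_0$, both probabilities are at most $(dT)^{-2}$. Outside these events, compare with the standard Gaussian target, whose optimum is $(0,I)$. Lemma 2 gives $\|C^\circ-I\|_F\le\frac65\|P_{\mathcal V}\Delta\|_F$. This proves item 1.

**Smoothness of the mask.** Let $\|G\|_{\rm inj}$ be the maximum of $\langle G,x_1\otimes\cdots\otimes x_n\rangle$ over unit vectors. Restricting each factor to a $1/(2n)$-net, of size at most $(1+4n)^s$, loses at most a factor of two. A union bound gives $\|G\|_{\rm inj}\le K\sqrt s$ with probability at least $1-e^{-s}$.

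The function $\varphi_G$ is $C^1$ and homogeneous of degree two. By the product rule on the unit sphere, $\|\nabla^2\varphi_G\|\le4n^2\|G\|_{\rm inj}$ away from zero. We can therefore choose $\alpha$ so that $\nabla\psi$ is $1/6$-Lipschitz on this event. Together with item 1, this gives Assumption 1 with $\mu=2/3$ and $L=4/3$. Also $\nabla\ell(0)=0$.

**Effect on the optimum.** Condition on $\Delta$ satisfying item 1. Since $\psi$ is even, it contributes nothing to $\nabla_mf(0,C^\circ)$. Its contribution to $\nabla_Cf(0,C^\circ)$ has norm at most
$$\chi=\big\|\mathbb E_u[\nabla\psi(C^\circ u)u^\top]\big\|_F.$$
We have $\nabla\varphi_G(x)=\|x\|\big(\nabla G(\hat x)-(n-2)G(\hat x)\hat x\big)$ and $\mathbb E[G(x)G(x')]=\langle x,x'\rangle^n$. With $\tau=\langle\hat x,\hat x'\rangle$, differentiating this covariance gives
$$\mathbb E_G\langle\nabla\varphi_G(x),\nabla\varphi_G(x')\rangle=\|x\|\|x'\|\big[n(s-n+3)\tau^{n-1}+(n-2)^2\tau^{n+1}\big].$$

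Take $x=(C^\circ u)_{\mathcal U}$ and $x'=(C^\circ u')_{\mathcal U}$ for independent standard Gaussians $u,u'$. The singular values of $C^\circ$ lie in $[0.9,1.1]$. The Cauchy–Schwarz inequality and Lemma 3 yield
$$\mathbb E_G\chi^2\le K\,\mathbb E\big[\|u\|^2\|u'\|^2|\tau|^{n-1}\big]\le Kd^2s^{-(n-1)/2}\le Kd^{-3a-2}.$$
By Markov's inequality, $\chi\le1/(15\sqrt T)$ except with probability $K(dT)^{-2}$. Lemma 2 now proves item 2.

Finally, items 1 and 2 give $\|C^*\|\le1.2$. Hence $\mu\|C^*\|^2\le1$, which completes item 3. ∎

#### A.6.2 Key Lemmas

For $x\in\mathcal U$, let $\mathcal W(x)\subseteq\mathcal U^{\otimes n}$ be the span of the elementary tensors that have $x$ in all but one position. Given queries $z_1,\dots,z_T$, let $\Pi$ project onto $\sum_t\mathcal W((z_t)_{\mathcal U})$. For a symmetric matrix $E$ on $\mathcal U$, define the order-$n$ tensor
$$\iota(E)=E\otimes I_{\mathcal U}^{\otimes(n/2-1)}.$$

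**Lemma 6 (What Queries Can Reveal).** *For any $T$ points, $\|\Pi\iota(E)\|_F^2\le nT\|E\|^2$.*

*Proof.* Flatten tensors into matrices, using the odd positions as rows and the even positions as columns. Then $\iota(E)$ becomes the Kronecker product of $E$ with an identity matrix, which has operator norm $\|E\|$.

A tensor $Y$ in the range of $\Pi$ is a sum of at most $nT$ elementary tensors. Its flattening has rank at most $nT$, and hence nuclear norm at most $\sqrt{nT}\|Y\|_F$. Therefore $\langle Y,\iota(E)\rangle\le\sqrt{nT}\|Y\|_F\|E\|$. ∎

**Lemma 7 (From Information to Error).** *Under the conditions of Lemma 5, run a $T$-query algorithm on the random target, and put*
$$\mathcal I=s\,\mathbb E\sum_k\|\Pi\iota(E_k)\|_F^2.$$
*Then*
$$\sup_{\ell\in\mathcal F(2,1)}\mu\,\mathbb E\|\lambda_{\rm out}-\lambda^*\|^2\ge\frac{cM}{\theta^2(T+\mathcal I)}-\frac KT.$$

*Proof.* **The conditional law.** Set $G'=G+\frac{\sqrt s}{2\alpha}\iota(\Delta)$. Then
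$$\ell(z)=\tfrac12\|z\|^2+\alpha s^{-1/2}\varphi_{G'}(z_{\mathcal U}).$$
The answer at $z$ is determined by the projection of $G'$ onto $\mathcal W(z_{\mathcal U})$. Condition on the algorithm's internal randomness and on all these projections. They determine both the output and $\Pi$.

Given the past, each new projection is a fixed linear observation of the Gaussian vector $(y,G')$. By induction, the conditional law is the same as if the queries had been fixed in advance. In particular, $y$ is conditionally Gaussian with precision matrix
$$\Omega=T\operatorname{diag}(\nu)+\frac s{4\alpha^2}\big[\langle\Pi\iota(E_k),\Pi\iota(E_l)\rangle\big]_{k,l}.$$
Thus $\mathbb E\operatorname{tr}\Omega\le K(T+\mathcal I)$.

**A residual that cannot be small.** Let $\tilde C$ be the Frobenius projection of the output scale onto $\mathcal B$. Define
$$\Psi(C)=P_{\mathcal V}\big((I+\Delta)C\big)-\operatorname{diag}(1/C_{ii}).$$
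Conditionally, the vector $(\langle A_k,\Psi(\tilde C)\rangle)_{k\le p'}$ equals a constant plus $\Phi y$, where $\Phi_{kl}=\langle A_k,E_l\tilde C\rangle$. Applying (5) with $Z=\tilde C-I$ gives $\operatorname{tr}\Phi\ge\sqrt M/(2\theta)$.

The conditional second moment of this vector is at least
$$\operatorname{tr}(\Phi\Omega^{-1}\Phi^\top)\ge(\operatorname{tr}\Phi)^2/\operatorname{tr}\Omega,$$
by Cauchy–Schwarz. Jensen's inequality now gives
$$\mathbb E\|\Psi(\tilde C)\|_F^2\ge\frac{cM}{\theta^2(T+\mathcal I)}.\tag{7}$$

**Comparison with the error.** On $\mathcal E$, we have $\Psi(C^\circ)=0$ by (1), and $\Psi$ is $3$-Lipschitz on $\mathcal B$. Projection onto $\mathcal B$ does not increase the distance to $C^\circ$. Hence, on $\mathcal E$,
$$\|\Psi(\tilde C)\|_F\le3\|\lambda_{\rm out}-\lambda^*\|+T^{-1/2}.$$
In all cases, $\|\Psi(\tilde C)\|_F\le3\sqrt d(1+\|\Delta\|)$, and Fact 2 gives $\mathbb E\|\Delta\|^4\le K$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $Kd\,\mathbb P(\mathcal E^c)^{1/2}\le K/T$. Therefore
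$$\mathbb E\|\Psi(\tilde C)\|_F^2\le18\,\mathbb E\big[\|\lambda_{\rm out}-\lambda^*\|^2\mathbf 1_{\mathcal E}\big]+K/T.$$
The event $\mathcal E$ is independent of the algorithm's randomness and implies $\ell\in\mathcal F(2,1)$. Combining this with (7) proves the lemma. ∎

#### A.6.3 All Algorithms (Theorem 4)

Choose an $r$-balanced tuple $B$ with $\langle A,B\rangle=\sqrt\rho$. By (3) and $\rho\ge d$, we have $r\ge\sqrt d$.

**Symmetrization.** We use the dyadic decomposition of triangular truncation (cf. Kwapień & Pełczyński, 1970). Label the coordinates, in order, by $J$-bit strings. For $1\le l\le J$, assign independent random signs to the prefixes of length $l-1$. Let $D_l$ be the diagonal matrix that carries the prefix sign on coordinates whose $l$-th bit is one, and zero elsewhere. Define $D_l'$ with the same signs on coordinates whose $l$-th bit is zero. Let $D_0$ be a diagonal matrix of independent signs, and let $D_0'=D_0/2$.

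Since $A_k$ is lower triangular,
$$A_k=\sum_{l=0}^J\mathbb E\big[D_l(A_k+A_k^\top)D_l'\big].$$
Thus some $l$ and some choice of signs give an $r$-balanced tuple $B_k'=D_lB_kD_l'$ such that the matrices $E_k=B_k'+B_k'^\top$ satisfy
$$\langle A,E\rangle\ge\sqrt\rho/(J+1).$$

**Choice of Weights.** Take a singular value decomposition of the matrix $[\langle A_k,E_l\rangle]_{k,l}$. By orthogonally mixing the basis $A$ and, separately, the tuple $B'$, we may assume $P_{\mathcal V}E_k=\sigma_kA_k$ with $\sigma_k\ge0$. The sum of the singular values is at least the original trace, so $\sum_k\sigma_k\ge\sqrt\rho/(J+1)$.

The $B'_k$ span a space of dimension at most $r^2$, so at most $r^2$ of the $\sigma_k$ are nonzero. Discard every index with $\sigma_k<\sum_l\sigma_l/(2r^2)$, replacing its $B_k'$ by zero, and list the retained indices first. Their sum $\sigma$ satisfies $\sigma\ge\sqrt\rho/(2J+2)$. Their weights $\nu_k=\sigma_k/\sigma$ satisfy $\nu_k\ge1/(2r^2)$.

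**Verification.** Take $M=\rho$ and $\theta=2J+2$. Choose $\mathcal U$ of dimension $s=\min(2r,d)$ containing the ranges of all the $E_k$.

The first part of (5) has just been shown. The second holds because $(B_k'Z/\|Z\|)$ and $(B_k'^\top Z/\|Z\|)$ are balanced. Taking $Z=I$ also gives $\sigma\le2\sqrt\rho$.

Since $E_k^2\preceq2B_k'B_k'^\top+2B_k'^\top B_k'$, we have $\|\sum_kE_k^2\|\le4/r$. Consequently,
$$\Big\|\sum_kE_k^2/\nu_k\Big\|\le8r\le8d,\qquad\sum_k\|P_{\mathcal V}E_k\|_F^2/\nu_k=\sigma^2\le4\rho,$$
which is (6).

**Conclusion.** Fix any $T$ queries, and let $\xi_k$ be auxiliary independent standard Gaussians. Lemma 6 and Fact 2 give
$$\sum_k\|\Pi\iota(E_k)\|_F^2=\mathbb E_\xi\Big\|\Pi\iota\Big(\sum_k\xi_kE_k\Big)\Big\|_F^2\le nT\,\mathbb E_\xi\Big\|\sum_k\xi_kE_k\Big\|^2\le\frac{KT\log d}r.$$
Hence $\mathcal I\le KT\log d$ for every algorithm.

Let $T_0=\lceil K_0\rho\theta^2\log d\rceil$, which is at most $d^a$ for large $d$. Since $\rho\ge d$, the term $K/T$ in Lemma 7 can be absorbed. Thus
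$$\mathcal R(T)\ge\frac{c\rho}{T\log^3d}\qquad(T_0\le T\le d^a).$$
Lemma 1 gives the theorem in this range. For $p^*\le T<T_0$, monotonicity gives $\mathcal R(T)\ge\mathcal R(T_0)\ge c/\log^6d$, which also suffices. This completes the proofs of Theorems 4 and 1. ∎

#### A.6.4 Independent Draws (Theorem 5)

Take $\mathcal U=\mathbb R^d$, $E_k=(A_k+A_k^\top)/\sqrt p$, $\nu_k=1/p$, $M=p$ and $\theta=1$.

Condition (5) follows from $\langle A_k,A_k^\top\rangle\ge0$ and $\|E_k\|_F\le2/\sqrt p$. Bessel's inequality gives $\sum_kA_kA_k^\top\preceq dI$ and $\sum_kA_k^\top A_k\preceq dI$. Together with the bound on $\|E_k\|_F$, this gives (6). By Lemma 7 and $p\ge d$, it remains to show that $\mathcal I\le KT$.

Apply Lemma 3 conditionally on the past, with $j=4a+2$. Markov's inequality and a union bound show that, except with probability $K/d$,
$$|\langle\hat z_t,\hat z_{t'}\rangle|\le d^{-1/4}\qquad\text{for all }t\ne t'.\tag{8}$$

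For a unit vector $x$, each element of $\mathcal W(x)$ is an orthogonal sum of $n+1$ elementary tensors. One is a multiple of $x^{\otimes n}$. Each of the others has a vector orthogonal to $x$ in one position and $x$ elsewhere. Under (8), tensors $Y_t\in\mathcal W(z_t)$ therefore satisfy, for $t\ne t'$,
$$|\langle Y_t,Y_{t'}\rangle|\le(n+1)d^{-(n-2)/4}\|Y_t\|_F\|Y_{t'}\|_F\le\frac{\|Y_t\|_F\|Y_{t'}\|_F}{2T}.$$
It follows that $\|\sum_tY_t\|_F^2\ge\frac12\sum_t\|Y_t\|_F^2$. If $\Pi_t$ projects onto $\mathcal W(z_t)$, Cauchy–Schwarz then gives $\Pi\preceq2\sum_t\Pi_t$.

With $x=\hat z_t$, the same orthogonal decomposition gives
$$\|\Pi_t\iota(E)\|_F^2=(x^\top Ex)^2+2\|(I-xx^\top)Ex\|^2\le2\|Ex\|^2.$$
By Lemma 3, $\mathbb E[\hat z_t\hat z_t^\top]\preceq(K/d)I$. Since $\sum_k\|E_k\|_F^2\le4$, the event (8) contributes at most $KT$ to $\mathcal I$.

On its complement, Lemma 6 gives $d\sum_k\|\Pi\iota(E_k)\|_F^2\le4ndT$. This event has probability at most $K/d$, so it also contributes at most $KT$. ∎
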